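\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{notn}{Notation}
\newtheorem{rem}{Remark}
\newcommand{\row}{\operatorname{row}}
\newcommand{\E}{\mathbf{E}}
\title{A Short Proof Of PAC-Learnability For Crossed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crossed automaton reads the history of one symbol stream and predicts
the next symbol of another. The main theorem of Chattopadhyay's
\emph{Causality Networks} asserts that such an automaton can be learned,
uniformly over all histories, in polynomial time from
$O(C^{|Q|}\epsilon^{-1}\log(1/\eta))$ observations. As printed, the
theorem is false. We show that its algorithm can fail, that no algorithm
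attains the rate $\epsilon^{-1}$, and that some assumption on the joint
memory of the streams is needed. We then give a short proof of the
corrected theorem, with rate $\epsilon^{-2}$. The learner gives a common
color to estimates joined by a chain of small differences. This turns
noisy data into the exact table of a small automaton, which a classical
construction recovers. The proof uses no synchronization theory and no
separation between states. We also correct the accompanying claim that
two vanishing causal coefficients imply independence.
\end{abstract}

\section{Motivation}

Following Granger~\cite{Granger}, one looks for causal influence by asking
whether one stream helps to predict another. An explicit predictor says
more than a yes-or-no answer. Chattopadhyay~\cite{C14} proposed crossed
probabilistic finite state automata (XPFSA) as such predictors, and
assembled them into causality networks. The proposal rests on being able
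to infer these machines from a single pair of streams.

\subsection{The Learnability Claim}

The theorem titled \emph{PAC-Learnability} in~\cite[Section~6]{C14}
concerns two stationary ergodic sources with finitely many causal states.
Their dependence is described by an XPFSA $G$, and the effect of remote
input is assumed to fade. It claims that the algorithm xGenESeSS returns,
in polynomial time, a machine $G'$ with
\[
 \Pr\big(\Theta(G,G')\ge\epsilon\big)<\eta
 \qquad\text{from}\qquad
 O\big(C^{|Q|}\epsilon^{-1}\log(1/\eta)\big)\text{ symbols.}
\]
Here $\Theta$ is a worst-case prediction error, $|Q|$ is the number of
states, and $C$ depends on the sources. The argument passes through
canonical representations, $\epsilon$-synchronizing strings, convex hulls
of derivative heaps, and synchronous and projective compositions. It
extends the single-stream method of~\cite{CL13}. We know of no later proof
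or correction.

\subsection{Assumptions In Standard Approaches}

Inference methods usually have to decide whether two noisy estimates come
from the same state. The bounds of Clark and Thollard~\cite{CT} therefore
involve a distinguishability parameter, and \cite{C14} assumes that
distinct states make $\epsilon$-separated predictions. The CSSR
algorithm~\cite{SS} is consistent once it is given a long enough history
length. Wieczy\'nski~\cite{W26} recovers the graph of a single source,
synchronizable or not, on classes with prescribed size and separation
bounds, and leaves rates and efficient search open.

The ideas closest to ours come from learning with exact queries. Weiss,
Goldberg and Yahav~\cite{WGY} cluster nearly equal predictions. Mayr et
al.~\cite{MYPBD}, and Carrasco, Mayr and Yovine~\cite{CMY}, replace
closeness, which is not transitive, by a fixed equivalence relation on
distributions, so that Myhill--Nerode theory applies.

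\section{Contribution Of The Present Work}

A fixed equivalence, such as rounding, may separate two noisy estimates of
the same distribution. We let the data choose the equivalence, by taking
the transitive closure of closeness. No true distribution is then split.
Different distributions may be merged, but there are only $|Q|$ of them,
so a chain of mergers cannot travel far. What remains is a noise-free
problem about deterministic automata. Our results are as follows.

\begin{enumerate}
\item We prove PAC-learnability in polynomial time from
$O(C^{|Q|}\epsilon^{-2}\log(1/\eta))$ symbols (Theorem~\ref{main}). The
learner is given only the streams, $\epsilon$ and $\eta$. The proof uses
two short lemmas, both proved here, and Azuma's inequality.
\item This is not the printed statement, which cannot be proved. The
algorithm is different, $\epsilon^{-1}$ becomes $\epsilon^{-2}$, and weak
dependence is required of the pair rather than of each stream.
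Theorem~\ref{limits} shows that a change is needed in each of these three
places. We do not claim that our joint hypothesis is the weakest possible.
We drop the assumptions of separated states and of fading input.
\item We determine what survives of the other central claim of~\cite{C14},
its criterion for independence (Theorem~\ref{indep}).
\end{enumerate}

\subsection{Organization}

Section~\ref{s:auto} recalls exact reconstruction of automata, and
Section~\ref{s:cross} sets up the probabilistic model.
Section~\ref{s:algo} gives the algorithm and the main proof.
Sections~\ref{s:limits} and~\ref{s:indep} contain the counterexamples, and
are not needed for that proof. Section~\ref{s:end} concludes.

\section{Machines \& Their Reconstruction}\label{s:auto}

\begin{defn}[Machine]
A \emph{machine} $T$ over a finite alphabet has finitely many labeled
states, an initial state, and a partial deterministic transition function.
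It \emph{computes} the partial map $x\mapsto T(x)$ that sends a word to the
label of the state it reaches.
\end{defn}

Equality of partial maps always includes equality of their domains. The
empty word is $\lambda$, and words are ordered by length and then
lexicographically.

\begin{defn}[Row Machine]
Let $c$ be a map on a nonempty prefix-closed set of words, and let
$\ell\ge1$. Write $\row(x)$ for the partial map $z\mapsto c(xz)$ on words
with $|z|<\ell$. The states of the machine $R_\ell(c)$ are the rows of the
words of length less than $\ell$ in the domain of $c$. The initial state is
$\row(\lambda)$. For each state take the first word $x$ with that row.
Label the state $c(x)$, and let a letter $a$ lead to $\row(xa)$ if this is
a state.
\end{defn}

Note that $R_\ell(c)$ depends only on the restriction of $c$ to words
shorter than $2\ell$. The next lemma is classical~\cite{Moore,TB}.

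\begin{lem}[Exact Reconstruction]\label{rows}
If a machine with at most $\ell$ states computes $c$, then $R_\ell(c)$
computes $c$ and has at most $\ell$ states.
\end{lem}
\begin{proof}
Call two states of the given machine $j$-equivalent if the maps computed
from them agree on words of length at most $j$. These relations become
finer as $j$ grows, and each determines the next by the same rule. So once
two consecutive relations coincide, all later ones do. With at most $\ell$
states, $(\ell-1)$-equivalence is already the final relation. Hence, on the
domain of $c$, $\row(x)=\row(y)$ implies $\row(xa)=\row(ya)$.

The row of a word depends only on the state it reaches, and each reachable
state is reached by a word shorter than $\ell$. So the states of
$R_\ell(c)$ are exactly the nonempty rows, and there are at most $\ell$ of
them. By induction on $|x|$, the machine $R_\ell(c)$ can read $x$ exactly
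when $c(x)$ is defined, and it then arrives at $\row(x)$, whose label is
$c(x)$.
\end{proof}

\section{Crossed Automata \& Weak Dependence}\label{s:cross}

\begin{notn}
The streams $A=(A_t)$ and $B=(B_t)$ are jointly stationary, each is
ergodic, and their finite alphabets are $\Sigma_A$ and $\Sigma_B$. Put
$W_t=(A_t,B_t)$ and $\sigma=|\Sigma_A|+|\Sigma_B|$. Write $\Pr(x)$ for
$\Pr(A_1\cdots A_{|x|}=x)$, and let $L=\{x:\Pr(x)>0\}$. All norms are
maximum norms.
\end{notn}

As in~\cite{C14}, the stream $A$ is generated by a probabilistic finite
state automaton (PFSA), which need not be synchronizable. We use this only
through two constants $N\ge1$ and $p\in(0,1/2]$ such that
\begin{equation}\label{input}
 L\text{ is the domain of an $N$-state machine},\qquad
 \Pr(x)\ge p^{|x|}\ \text{ for }x\in L .
\end{equation}
The subset construction supplies $N$, and $N=1$ if no word is forbidden.
For $p$, take any positive number up to $1/2$ that is at most the least
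positive initial probability times the least positive arc probability.

\subsection{Cross-derivatives \& Prediction Error}

\begin{defn}[Cross-derivative And XPFSA~\cite{C14}]
The \emph{cross-derivative} at $x\in L$ is the distribution
\[
 \phi_x(b)=\Pr\big(B_{|x|+1}=b \mid A_1\cdots A_{|x|}=x\big).
\]
An \emph{XPFSA} is a machine over $\Sigma_A$ labeled by distributions on
$\Sigma_B$. It is a \emph{true XPFSA} of the pair if it outputs $\phi_x$ at
every $x\in L$.
\end{defn}

The standing assumption of~\cite{C14} is that the cross-Nerode relation
($x\sim y$ if $\phi_{xz}=\phi_{yz}$ for all $z$) has finite index. Its
classes are then the states of a true XPFSA.

\begin{defn}[Distances]
For XPFSAs $G,G'$ defined on all of $L$, put
\[
 d(G,G')=\sup_{x\in L}\|G(x)-G'(x)\|.
\]
To obtain the distance $\Theta(G,G')$ of~\cite{C14}, feed both machines a
fresh stream from $A$, and let each draw a symbol from its current label at
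every step. For $x\in L$, take the limit superior of the distance between
the empirical distributions of the symbols emitted just after $x$. Then
take the supremum over $x$.
\end{defn}

The two labels are within $d(G,G')$ at every step, and the draws are
independent given the input. The strong law of large numbers therefore
gives $\Theta\le d$ almost surely. We prove the upper bound for $d$ and the
lower bounds for $\Theta$.

\begin{rem}[Agreement With The Original Setting]
For a true XPFSA, the empirical distribution after $x$ tends to $\phi_x$,
as it does for the stream $B$ of an ergodic pair. Indeed, the
cross-derivative at the last $k$ symbols is a bounded martingale in $k$,
and Maker's theorem~\cite{Maker} applies: for an ergodic shift $S$, if
$g_k\to g$ boundedly and almost surely, then
$n^{-1}\sum_{k\le n}g_k\circ S^k\to\E g$ almost surely.

Finite index refers to finite histories, which is more restrictive than
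having finitely many classes of infinite pasts (see~\cite{W26}). One might
instead start from a finite machine $G$ with a fixed initial condition.
The fading assumption of~\cite{C14}, read as $\|G(xy)-G(y)\|\to0$ when
$|y|\to\infty$, then forces $G(xy)=G(y)$ for all long $y$, because $G$ has
finitely many states. The stationary cross-derivative depends on a bounded
suffix, and again has finite index.
\end{rem}

\subsection{Weak Dependence}

A \emph{pattern} $E$ is an event determined by $W_1,\dots,W_k$ for some
$k$. We write $E_t$ for its translate beginning at time $t$.

\begin{defn}[Weakly Dependent Pair]
The pair is \emph{weakly dependent} with constant $\tau$ if, for every
pattern $E$ and all $0\le i<j$, almost surely
\begin{equation}\label{weak}
 \Big|\sum_{t=i+1}^{j}\big(\Pr(E_t\mid W_1,\dots,W_i)-\Pr(E)\big)\Big|
 \le\tau .
\end{equation}
\end{defn}

The next two lemmas follow the standard martingale approach to
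concentration for Markov chains; compare~\cite{GO}.

\begin{lem}[Concentration Of Frequencies]\label{conc}
Assume~\eqref{weak}, let $2\tau+1\le h\le n$, and let $E$ be determined by
$W_1,\dots,W_{h+1}$. Then for $\alpha>0$,
\[
 \Pr\Big(\Big|\frac1n\sum_{t=1}^n\mathbf 1_{E_t}-\Pr(E)\Big|>\alpha\Big)
 \le 2\exp\Big(-\frac{n\alpha^2}{16h^2}\Big).
\]
\end{lem}
\begin{proof}
Consider the martingale
$M_i=\sum_{t=1}^n\big(\Pr(E_t\mid W_1,\dots,W_i)-\Pr(E)\big)$. It has
$M_0=0$, and $M_{2n}$ is the centered count. The terms with $t>i$
contribute at most $\tau$ to $|M_i|$. Between times $i-1$ and $i$, the
remaining sum gains at most one term and at most $h$ of its old terms
change, each by at most $1$. So $|M_i-M_{i-1}|\le h+1+2\tau\le2h$.
Azuma's inequality~\cite{Azuma} states that $k$ martingale steps bounded by
$\kappa$ satisfy $\Pr(|M_k-M_0|>s)\le2e^{-s^2/(2k\kappa^2)}$. Take $k=2n$,
$\kappa=2h$ and $s=n\alpha$.
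\end{proof}

The following lemma is not used in the main proof. It shows
that~\eqref{weak} holds whenever the finite-state assumption of~\cite{C14}
is made for the pair. Feedback between the streams is allowed.

\begin{lem}[Finite-State Pairs]\label{finite}
If $(W_t)$ is stationary, ergodic, and emitted by a finite hidden Markov
chain, for example a PFSA, then it is weakly dependent.
\end{lem}
\begin{proof}
Let $Z_i$ be the hidden state after $i$ symbols. Discard states that almost
surely never occur, and let $P$ be the transition matrix. Put
$u(z)=\Pr(E_{i+1}\mid Z_i=z)-\Pr(E)$, which does not depend on $i$. The
ergodic theorem gives $J^{-1}\sum_{k<J}P^ku\to0$. Each $u-P^ku$ lies in the
range of $I-P$, which is closed, so $u$ does too. Thus $u=(I-P)g$ with
$\|g\|\le K$, where $K$ depends only on $P$. The sum in~\eqref{weak} is a
conditional average of $\sum_{k<j-i}P^ku=g-P^{j-i}g$ evaluated at $Z_i$.
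Take $\tau=2K$.
\end{proof}

\section{Algorithm: Cross-model Inference By Coloring}\label{s:algo}

\subsection{Implementation Steps}

The input consists of $W_1,\dots,W_{2n}$ and parameters that we may take to
satisfy $0<\epsilon\le1$ and $0<\eta\le1/2$. Let $h\ge0$ be the largest
integer with
\begin{equation}\label{defh}
 2^{10}\,h^8\,\epsilon^{-2}\ln(1/\eta)\le n .
\end{equation}
If $h=0$, return any XPFSA. Otherwise put $\beta=\epsilon/(4h)$ and proceed
as follows.

\begin{enumerate}
\item \emph{Count.} For $|x|\le h$, let $f(x)$ be the fraction of times
$t\le n$ at which $x$ begins in $A$. Let $f(x,b)$ be the fraction at which,
in addition, $B_{t+|x|}=b$. Keep the prefix-closed set
$F=\{x:|x|\le h,\ f(x)\ge1/h\}$, and on it put
$\hat\phi_x(b)=f(x,b)/f(x)$.

\item \emph{Color.} Join $x,y\in F$ when
$\|\hat\phi_x-\hat\phi_y\|\le2\beta$. Give $x$ the color
$c(x)=\hat\phi_r$, where $r$ is the first word in the connected component
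of $x$.

\item \emph{Reconstruct.} Among the machines $R_1(c),\dots,R_h(c)$ that
output $c(x)$ at every $x\in F$, return one with the fewest states. If
there is none, return $R_1(c)$. Fill in missing transitions arbitrarily.
\end{enumerate}

\subsection{Complexity \& PAC Learnability}

\begin{thm}[PAC-Learnability, Corrected]\label{main}
Suppose that the pair satisfies \eqref{input} and~\eqref{weak}, and has a
true XPFSA $G$ with state set $Q$. Put
\[
 h_0=\big\lceil\max\{2\tau+1,\ \sigma+1,\ 2p^{-2N^2|Q|}\}\big\rceil .
\]
The algorithm runs in time polynomial in $n$ and $\sigma$. If
$n\ge2^{10}h_0^8\,\epsilon^{-2}\ln(1/\eta)$, then with probability greater
than $1-\eta$ its output $G'$ has at most $N|Q|$ states and satisfies
\[
 \Theta(G,G')\le d(G,G')<\epsilon .
\]
Thus $O\big(C^{|Q|}\epsilon^{-2}\log(1/\eta)\big)$ symbols suffice, where
$C=p^{-16N^2}$ depends only on $A$, and the implied constant only on $\tau$
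and $\sigma$.
\end{thm}
\begin{proof}
Step~1 inspects $n$ windows of length $h+1$, and $h\le n$. The set $F$ has
at most $h$ words of each length, so Steps 2 and~3 take time polynomial in
$h$ and $\sigma$. Now write $m=|Q|$ and $D=2N^2m$. We have
$h\ge h_0\ge2p^{-D}>D$.

\emph{The counts are accurate.} Put $\alpha=\epsilon/(8h^2)$. There are at
most $\sigma^{h+1}$ frequencies $f(x)$ and $f(x,b)$. By Lemma~\ref{conc}
and~\eqref{defh}, each is more than $\alpha$ from its mean with probability
at most $2\eta^{h^2}$. Since $\sigma\le2^{h-2}$ and $\eta\le1/2$,
\[
 2\sigma^{h+1}\eta^{h^2}\le 2^{-h}\eta<\eta .
\]
Assume from now on that all frequencies are within $\alpha$ of their means,
and that $F\subseteq L$, which holds almost surely. Then
$|f(x,b)-f(x)\phi_x(b)|\le2\alpha$, so
\begin{equation}\label{acc}
 \|\hat\phi_x-\phi_x\|\le2\alpha h=\beta\qquad(x\in F).
\end{equation}
Also, a word $x\in L$ shorter than $D$ has $f(x)\ge p^D-\alpha\ge1/h$.
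Hence
\begin{equation}\label{short}
 F\text{ and }L\text{ contain the same words shorter than }D .
\end{equation}

\emph{The colors come from a small machine close to $G$.} By~\eqref{acc},
words of $F$ with the same cross-derivative are joined, so $c(x)$ depends
only on $\phi_x$. Follow a path from $x$ to the first word of its
component. Along it the cross-derivative moves by at most $4\beta$ per step
and takes at most $m$ values. Erasing loops from this sequence of values
leaves at most $m-1$ steps. Therefore
\[
 \|c(x)-\phi_x\|\le4\beta(m-1)+\beta<\epsilon .
\]
The product of $G$ with the machine for $L$ has domain $L$ and at most $Nm$
states. By~\eqref{short}, each reachable state is reached by a word of $F$.
All such words have the same cross-derivative, hence the same color.
Relabel the state with that color. The resulting machine $G^*$ agrees with
$c$ on $F$, and $d(G,G^*)<\epsilon$.

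\emph{Step 3 recovers this machine.} By~\eqref{short}, the maps $c$ and
$G^*$ coincide on words shorter than $D$. Lemma~\ref{rows} shows that
$R_{Nm}(c)$ computes $G^*$ with at most $Nm$ states. It is thus a candidate
in Step~3, so $G'$ has at most $Nm$ states and agrees with $c$ on $F$.

The restriction of $G'$ to $L$ is computed by a product machine with at
most $N^2m=D/2$ states, and it too coincides with $c$ on words shorter than
$D$. By Lemma~\ref{rows}, the single machine $R_{D/2}(c)$ computes both
this restriction and $G^*$. Hence $G'=G^*$ on all of $L$, and
$d(G,G')<\epsilon$.
\end{proof}

\begin{cor}[To Theorem~\ref{main}: Self-models]
If a stationary ergodic stream has finitely many conditional laws of the
future given a finite history, then its own next-symbol predictor is
learnable in the distance $d$, with the same bounds and no further
hypothesis.
\end{cor}
\begin{proof}
Take $B=A$. These conditional laws are the states of a true XPFSA, and also
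of a finite chain emitting the pair. So \eqref{input} holds, and
Lemma~\ref{finite} gives~\eqref{weak}.
\end{proof}

\begin{rem}[Dependence On The Number Of States]
We count the states of the true machine, whereas \cite{C14} counts those of
the inferred one. Since $C$ may depend on the pair there, our bound implies
that form after $C$ is replaced by $C^{|Q|}$.

Exponential dependence cannot be avoided. For a fair coin stream $A$, the
product $B_t=A_{t-1}\cdots A_{t-k}$ has $|Q|\le2k+1$ and $\tau\le k$. Its
machine is at distance $1$ from that of $B\equiv0$. Yet samples of length
$n$ from the two pairs can be coupled to differ with probability at most
$n2^{-k}$.
\end{rem}

\section{Why The Printed Statement Fails}\label{s:limits}

In every example below, $A$ is a two-sided sequence of independent fair
bits, the pair is stationary and ergodic, and each stream has finitely many
causal states. The law of the future of $B$ given a history of $A$ depends
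on at most the last six letters. So the finite-index and fading assumptions
of~\cite{C14} hold. \emph{Success} means $\Theta(G,G')<\epsilon$, and $n$
now denotes the sample length.

We recall how xGenESeSS starts. It selects a word $x_0$ of length at most
$\log_{|\Sigma_A|}(1/\epsilon)$ and creates a state labeled by the estimate
at $x_0$. It creates a further state only if the estimate at some $x_0a$ is
more than $\epsilon$ from that label.

\begin{thm}[Necessity Of The Corrections]\label{limits}\leavevmode
\begin{enumerate}
\item There is a jointly finite-state pair on which xGenESeSS, with
$\epsilon=1/4$, fails with probability tending to $1$ as $n\to\infty$.
\item No algorithm has the following property: for each jointly
finite-state pair there is a $K$ such that, for all $\epsilon$ and all
$n\ge K/\epsilon$, it succeeds with probability greater than $3/4$.
\item There are two pairs of the kind described above such that any
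algorithm that succeeds on both with probability greater than $1-\eta$, for
$\epsilon=1/4$ and $\eta\le1/2$, needs $n>1/(8\eta)$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) Let $B_t=(A_{t-6},\dots,A_{t-1})$, a symbol in an alphabet of size
$64$. The recurrent states predict distinct point masses, so they are well
separated. For $|x|\le3$, all entries of $\phi_x$ are at most $1/8$. With
probability tending to $1$, all entries of the corresponding estimates are
below $1/4$. As $|x_0|\le2$, the algorithm then returns a single state with
such a label. But $\phi_x$ is a point mass when $|x|=6$, so $\Theta>3/4$.

\smallskip
The other parts use the standard two-point method~\cite{Tsy}. If two true
machines are $2\epsilon$ apart, the triangle inequality makes their success
events disjoint. The randomness used to evaluate $\Theta$ has the same law
for both pairs and is independent of the sample.

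\smallskip
(2) Let $B$ be an independent Bernoulli$(\theta)$ sequence, independent of
$A$, with $\theta\in[1/3,2/3]$. There are uncountably many $\theta$, so one
integer $K$ would serve for infinitely many of them. Among these choose
$\theta\ne\theta'$ arbitrarily close, and put
$\epsilon=|\theta-\theta'|/2$ and $n=\lceil K/\epsilon\rceil$. The disjoint
success events force the two sample laws to be more than $1/2$ apart in
total variation. But their relative entropy is at most
\[
 n\,\frac{(\theta-\theta')^2}{\theta'(1-\theta')}
 \le18\,\epsilon^2\lceil K/\epsilon\rceil ,
\]
which tends to $0$ with $\epsilon$. This contradicts Pinsker's inequality.

\smallskip
(3) The first pair has $B_t=A_{t-1}$. The second has
$B_t=A_{t-1}\oplus U_t$, where $U$ is independent of $A$. We take $U$ to be
the stationary process of alternating runs of zeros and ones, with
independent run lengths satisfying $\Pr(\text{length}\ge j)=j^{-2}$. It is
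ergodic, and so is its product with the coin stream $A$.

In both pairs $B$ is a fair coin stream. In the second pair $U_t$ is a fair
bit independent of $A$, so $\phi_x\equiv(1/2,1/2)$. The two true machines
are therefore $1/2$ apart. The stationary law of the remaining run length
gives
\[
 \Pr(U_1=\dots=U_n=0)=\frac12\cdot\frac{6}{\pi^2}\sum_{j\ge n}j^{-2}
 >\frac1{4n}.
\]
Given this event, a sample from the second pair has the law of a sample
from the first. The failure probability on the second pair thus exceeds
$(1-\eta)/(4n)$, and so $\eta>1/(8n)$.
\end{proof}

\section{Directional Dependence \& Independence}\label{s:indep}

Suppose that neither stream is constant. The coefficient of causal
dependence of~\cite{C14} is the expected relative drop in entropy from
$\phi_\lambda$ to $\phi_x$. Taking the expectation over long histories
gives
\[
 \gamma^A_B=\lim_{k\to\infty}\frac{I(A_1,\dots,A_k\,;B_{k+1})}{H(B_1)},
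\]
where $H$ is entropy and $I$ is mutual information. It is claimed
in~\cite[Section~4]{C14} that independence is equivalent to
$\gamma^A_B=\gamma^B_A=0$, and to both XPFSAs having one state.

\begin{thm}[Independence, Corrected]\label{indep}\leavevmode
\begin{enumerate}
\item We have $0\le\gamma^A_B\le1$, and $\gamma^A_B=0$ exactly when there
is a one-state true XPFSA. Independent streams have
$\gamma^A_B=\gamma^B_A=0$.
\item There are dependent streams, forming a jointly ergodic Markov chain,
with $\gamma^A_B=\gamma^B_A=0$.
\item The streams are independent if and only if, for every $t$, almost
surely
\begin{equation}\label{factor}
 \Pr(A_t,B_t\mid A_{<t},B_{<t})=\Pr(A_t\mid A_{<t})\Pr(B_t\mid B_{<t}),
\end{equation}
where the histories begin at time $1$.
\end{enumerate}
\end{thm}
\begin{proof}
(1) The mutual information lies in $[0,H(B_1)]$, and by stationarity it is
nondecreasing in $k$. Its limit is zero exactly when $B_{k+1}$ is
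independent of $A_1,\dots,A_k$ for every $k$, that is, when $\phi$ is
constant on $L$.

(2) Let $B_1,A_1,A_2,\dots$ be independent fair bits, and put
$B_{t+1}=A_t\oplus B_t$. The pair is a stationary irreducible Markov chain.
Because of $B_1$, each $B_{k+1}$ is independent of the whole stream $A$.
Each $A_{k+1}$ is independent of $B_1,\dots,B_k$. So both coefficients
vanish, although $B$ determines $A$.

(3) Multiplying~\eqref{factor} over $t\le k$ factors the joint law of the
first $k$ symbols. Conversely, dividing two successive factored laws
gives~\eqref{factor}.
\end{proof}

Exclusive-or examples of this kind are well known; see~\cite{JBC}. Part~(3)
is the classical statement that independence means no Granger causality in
either direction and no instantaneous coupling; see~\cite{AM}. The argument
in~\cite{C14} uses a factorization of the form~\eqref{factor} in its final
induction, having argued only for pairwise independence.

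\section{Conclusion}\label{s:end}

The learnability theorem of~\cite{C14} holds once its algorithm, its
exponent of $\epsilon$, and its dependence hypothesis are corrected. The
proof does not have to find or separate the true states. It needs only a
coloring that is constant on each state and close to its prediction, and
connected components of the estimates provide one. We have not tried to
optimize the constants.

\end{document}
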